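# Rank-Based Completion of Distance and Polynomial Kernel Matrices from Short-Range Entries: Lower Bounds and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad hoc microphone array can be calibrated by measuring its short distances and completing the squared distance matrix from its low rank. We determine how this step amplifies noise. The analysis covers every symmetric matrix whose column space is a translation- and dilation-invariant space of polynomials in the positions.

The $N$ positions are uniform in a ball, only entries within range $r$ are measured, and each row has about $k\gtrsim\log N$ measurements. To first order in the relative Gaussian noise level $\varsigma$, the least squares solution near the true matrix has error of exact order
$$\varsigma\big(k^{-1/2}+r^{-g}(Nk)^{-1/2}\big).$$
The integer $g$ is read off from the square of the ideal of differential operators that annihilate the column space.

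At finite noise we treat all even homogeneous polynomial kernels on the line and in the plane, and all even powers of the distance in any dimension. For these, the same expression, capped at a constant, is a local minimax lower bound. Without random erasures, or at constant noise level, it is attained up to a factor $r^{-\delta}$ for any $\delta>0$.

**Keywords:** Microphone array calibration, Matrix completion, Local connectivity, Apolar ideal, Minimax lower bound.

## 1. Introduction

The microphones of an ad hoc array can often measure their distances to close neighbors only. The matrix of squared distances between points of $\mathbb R^\zeta$ has rank at most $\zeta+2$, so matrix completion is a natural way to supply the long distances. This paper asks how accurate that step can be when the range is short.

Taghizadeh et al. [1] analyzed it with the guarantee of Keshavan et al. [2]. They placed $N$ microphones on a table of radius $a$, with range $d_{\max}$, sampling probability $p$ and relative noise $\varsigma$. Their bound on the calibration error is
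$$C_1\frac{a^2\log_2N}{pN}+C_2\,\varsigma\,\frac{d_{\max}^2}{\sqrt{pN}}.\tag{1}$$
Their Appendix 1 assumes that only a fraction $O(\log N/N)$ of the pairs is out of range. The effect of a short range is therefore left open.

Zhang et al. [3] proved a minimax lower bound for symmetric low-rank matrices with zero diagonal, under uniform sampling. Vishwanath and Arias-Castro [4] found optimal rates when all distances are observed. For local measurements, Javanmard and Montanari [5] bounded the error of a semidefinite program under adversarial noise, and Karbasi and Oh [6] analyzed shortest-path methods. These last two approaches use Euclidean geometry beyond the rank.

We show that the limit of rank-based completion is set by one algebraic invariant. Let $I$ be the ideal of constant-coefficient differential operators that annihilate the column space. The invariant is the largest even degree in which $I^2$ does not contain every operator. For uniformly placed points with at least logarithmically many measurements each, we prove two results.

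- Theorem 1 gives the small-noise error of rank-constrained least squares, up to constants. It holds for every invariant polynomial column space in every dimension.
- Theorem 2 shows that the same exponent governs the local minimax error at finite noise. It holds for all even homogeneous polynomial kernels in dimensions one and two, and for all even powers of the distance.

For squared distances, Theorem 1 gives the correct form of the noise term in (1) at small noise. The invariant can be arbitrarily large, so Theorem 2 gives an infinite sequence of thresholds on the number of neighbors.

Section 2 presents an example. Sections 3 and 4 describe the model and the estimator, and Section 5 contains the main theorems. Related methods are discussed in Section 6. Section 7 computes the invariant for particular kernels, and Section 8 concludes.

## 2. Example Use Case

The meeting room in [1] has a table 4.8 m long, and distances can be measured up to 73 cm. Let $h=(h_1,h_2)$ be the difference of two positions, with $h_1$ along the table. Replace the squared distance $|h|^2$ by
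$$\frac{\sin^2(th_1)+\sinh^2(th_2)}{t^2}=\frac{\cosh(2th_2)-\cos(2th_1)}{2t^2}.$$
The new matrix is symmetric and nonnegative, with zero diagonal. By the addition formulas its rank is at most four. It thus meets the rank constraint and the Cadzow constraints of [1].

For $t=\frac13\,\mathrm m^{-1}$, every measurable distance changes by less than 1%, while the length of the table becomes 3.0 m. The cause is that the two kernels first differ in degree four at $h=0$. We shall identify the corresponding degree for a general column space and prove that no perturbation, stationary or not, is amplified more.

## 3. Problem Formulation

### 3.1. Distance and Kernel Matrices

The positions $x_1,\dots,x_N$ are independent and uniform in the open unit ball $B\subset\mathbb R^\zeta$, and $d_{ij}=|x_i-x_j|$.

Let $V$ be a finite-dimensional space of real polynomials that is invariant under translations and dilations. Equivalently, $V$ is closed under differentiation and spanned by homogeneous polynomials. Let $\eta$ be its dimension, $s\ge1$ its largest degree, and $f=(f_1,\dots,f_\eta)^T$ a basis. We consider
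$$M_{ij}=f(x_i)^TSf(x_j),\qquad S\text{ symmetric and invertible}.\tag{2}$$

The main example is $M_{ij}=\kappa(x_i-x_j)$, where $\kappa\neq0$ is a homogeneous polynomial of even degree $s$. Here $V$ is the span of the translates of $\kappa$. The squared distance matrix has $\kappa=|h|^2$, $s=2$ and $\eta=\zeta+2$.

Let $\mathcal D=\mathbb R[\partial_1,\dots,\partial_\zeta]$, with homogeneous parts $\mathcal D_j$. The *apolar ideal* of $V$ is
$$I=\{P\in\mathcal D:\ Pu=0\text{ for all }u\in V\}.$$
Under the pairing $(P,u)\mapsto(Pu)(0)$, the spaces $I$ and $V$ are each other's annihilators. Define
$$q=\max\{j\text{ even}:\ (I^2)_j\ne\mathcal D_j\},\qquad g=q-s.\tag{3}$$
Thus $q$ is the largest even degree of a nonzero homogeneous polynomial annihilated by $I^2$.

We have $s\le q\le2s$. The upper bound holds because $\mathcal D_{s+1}\subset I$. For the lower bound, take a homogeneous $u\in V$ of degree $s$. Every $P\in I$ maps $h_1u$ into $V$, so $I^2$ annihilates both $u$ and $h_1u$. One of these has even degree.

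### 3.2. Objective

Fix $r,p\in(0,1]$. In the units of [1], $r=d_{\max}/a$. Each pair $i\le j$ with $d_{ij}<r$ is measured independently with probability $p$, and $E$ is the set of measured pairs. The task is to estimate the whole matrix. Put
$$n=Nr^\zeta,\qquad k=pn,\qquad R=\frac1{\sqrt k}+\frac{r^{-g}}{\sqrt{Nk}}.\tag{4}$$

Throughout, $N\geq2$ and $k\ge C_0\log N$ for a large constant $C_0$. Unless stated otherwise, the positive constants $c,C,C_0$ depend only on $V$, and on $\kappa$ when a kernel is specified. The symbol $\asymp$ denotes equality up to such constants.

### 3.3. Noise Model

For $(i,j)\in E$ we observe
$$Y_{ij}=M_{ij}+\varsigma\,\nu_{ij}\Upsilon_{ij},\qquad d_{ij}^{\,s}\le\nu_{ij}\le r^s.\tag{5}$$
Here $0<\varsigma\le1$, the $\nu_{ij}$ are fixed given the positions, and the $\Upsilon_{ij}$ are independent standard Gaussians.

The choice $\nu_{ij}=r^s$ gives equal variances. For squared distances, the choice $\nu_{ij}=d_{ij}^2$ is the Gaussian case of the linearized multiplicative model in [1, Appendix 2], up to a factor two in $\varsigma$.

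### 3.4. Evaluation Measure

The completion error is $\|\hat M-M\|_F/N$. For squared distances we also use the calibration error of [1],
$$\operatorname{dist}(X,\hat X)=\tfrac1N\|JXX^TJ-J\hat X\hat X^TJ\|_F.$$
Here $X$ is the position matrix, $J$ is the centering matrix, and $\hat X$ is obtained from $\hat M$ by classical multidimensional scaling.

## 4. Rank-Constrained Completion

The classic completion step of [1, 2] seeks to minimize $\sum_E(Y_{ij}-M'_{ij})^2$ over matrices $M'$ of rank $\eta$. Since the data are symmetric, we take $M'$ symmetric. Near $M$ these matrices form a manifold with tangent space
$$T=\{\Delta:\ \Delta_{ij}=v_i(x_j)+v_j(x_i),\quad v_1,\dots,v_N\in V\}.$$

The *Cadzow version* also fixes the diagonal at its true value. Since $1\in V$, this gives a submanifold with tangent space $T^\circ=\{\Delta\in T:\Delta_{ii}=0\text{ for all }i\}$. For squared distances, nonnegativity is then automatic near $M$.

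Write $\|\Delta\|_E^2=\sum_E\Delta_{ij}^2$. We prove below that, with high probability, this is a norm on $T$. Fix $\Upsilon$ and let $\varsigma\to0$. By the implicit function theorem, the cost has a unique stationary point $\hat M$ near $M$. It is a strict local minimum, and
$$\hat M=M+\varsigma\hat\Delta+o(\varsigma),\qquad \hat\Delta=\arg\min_\Delta\sum_E(\Delta_{ij}-\nu_{ij}\Upsilon_{ij})^2.\tag{6}$$
The minimum is over $T$ or $T^\circ$, according to the version.

## 5. Theoretical Limits of Completion

**Theorem 1.** *Let $M$ be as in (2), and let $k\ge C_0\log N$. With probability at least $1-N^{-3}$ over the positions and $E$, both versions of the first-order error (6) satisfy*
$$cR^2\le\frac1{N^2}\,\mathbb E\|\hat\Delta\|_F^2\le\max_{i,j}\mathbb E\hat\Delta_{ij}^2\le CR^2,$$
*where the expectation is over the noise.*

For finite noise, take $M_{ij}=\kappa(x_i-x_j)$ and define
$$\mathcal N_\varepsilon=\{M'\text{ symmetric}:\ \operatorname{rank}M'\le\eta,\ |M'_{ij}-M_{ij}|\le\varepsilon d_{ij}^{\,s}\text{ for all }i,j\}.$$
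The data now follow (5) with an unknown $M'\in\mathcal N_\varepsilon$ in place of $M$. As usual in a local minimax problem, the estimator may use the center $M$ and the positions that define it.

**Theorem 2.** *Let $\kappa\ne0$ be a homogeneous polynomial of even degree $s\ge2$. Suppose that $\zeta\le2$ or $g=0$, and that $k\ge C_0\log N$. Each statement below holds with probability at least $1-N^{-3}$ over the positions. The probabilities within the statements refer to $E$ and the noise.*

*(a) For every $\varepsilon\in(0,1]$ and every estimator $\hat M$, there is $M'\in\mathcal N_\varepsilon$ for which, with probability at least $1/4$,*
$$\tfrac1N\|\hat M-M'\|_F\ge c\min(\varepsilon,\varsigma R).$$

*(b) Fix $\delta>0$, and let $C_0$, $C$ and a sufficiently small $\varepsilon>0$ depend also on $\delta$. Put $\bar\varsigma=\varsigma$ if $p=1$, and $\bar\varsigma=1$ otherwise. There is an estimator such that, for every $M'\in\mathcal N_\varepsilon$, with probability at least $9/10$,*
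$$\tfrac1N\|\hat M-M'\|_F\le Cr^{-\delta}\,\bar\varsigma R.$$

### 5.1. Proof of Theorem 1

We first control a tangent matrix on small blocks. Theorem 3 below then carries this control to distant entries. Explicit tangent directions give the lower bound.

**Cells.** Fix a bi-Lipschitz map of the unit cube onto $B$. The *cells of size $\rho$*, where $1/\rho$ is an integer, are the images of the grid cubes of side $\rho$. A cell $Q$ has diameter at most $C\rho$ and contains a ball of radius $c\rho$, with center $z_Q$. Write $Q\sim Q'$, and call the cells adjacent, if their cubes coincide or touch. Write $i\in Q$ if $x_i\in Q$.

We regard elements of $V\otimes V$ as kernels $G(x,y)$. Put $G^T(x,y)=G(y,x)$ and $\|G\|_Q=\sup_{Q\times Q}|G|$.

We repeatedly use equivalence of norms on polynomials of bounded degree. The supremum and the root mean square on a cell are comparable, and both are comparable to those on an adjacent cell. Each derivative costs a factor $C/\rho$. For $u\in V$, extrapolation to distance $\ell\ge\rho$ costs a factor $C(\ell/\rho)^s$.

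We also use the matrix Chernoff inequality [12]. Suppose independent positive semidefinite $m\times m$ matrices have norms at most $b$, and their sum has mean $\mu\,\mathrm{Id}$. Then the spectrum of the sum lies in $[\mu/2,2\mu]$, except with probability at most $2m\,e^{-\mu/(8b)}$.

Choose $\rho\asymp r$ so that any two adjacent cells have a union of diameter less than $r$. The Chernoff inequality gives, with probability at least $1-N^{-4}$,
$$\sum_{i\in\Omega}u(x_i)^2\asymp N\int_\Omega u^2\qquad\text{for all polynomials }u\text{ of degree at most }2s.\tag{7}$$
Here $\Omega$ is any cell, the ball $B$, or either of two fixed complementary half-balls $B_\pm$. In particular, each cell has $\asymp n$ points. Given (7), with probability at least $1-N^{-4}$ every row has at most $Ck$ measurements.

**Local control.** Let $\Delta\in T$. Fit the $V$-valued function $i\mapsto v_i$ on $Q$ by least squares, with regressors $f(x_i)$. This gives
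$$v_i=K_Q(x_i,\cdot)+u_i\qquad(i\in Q),$$
with $K_Q\in V\otimes V$ and residuals $u_i\in V$. For $i\in Q$ and $j\in Q'$,
$$\Delta_{ij}=u_i(x_j)+u_j(x_i)+G_{QQ'}(x_i,x_j),\qquad G_{QQ'}=K_Q+K_{Q'}^T.\tag{8}$$
By the normal equations, the three terms are orthogonal on the block $Q\times Q'$. If $Q\sim Q'$, then (7) gives
$$\sum_{i\in Q,\,j\in Q'}\Delta_{ij}^2\asymp n\sum_{i\in Q}\sup_Q|u_i|^2+n\sum_{j\in Q'}\sup_{Q'}|u_j|^2+n^2\|G_{QQ'}\|_Q^2.\tag{9}$$

By (8) and (9), each squared entry of such a block is at most $C/n$ times the sum over the block. The restriction of $T$ to the block has dimension at most $Cn$. Apply the Chernoff inequality on this space with $\mu=p$ and $b=C/n$, using unordered pairs if $Q=Q'$. With probability at least $1-N^{-4}$, the measured entries carry at least a fraction $cp$ of (9), for all adjacent blocks and all $\Delta\in T$. Hence
$$k\sum_Q\sum_{i\in Q}\sup_Q|u_i|^2+nk\sum_{Q\sim Q'}\|G_{QQ'}\|_Q^2\le C\|\Delta\|_E^2.\tag{10}$$

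**Extrapolation.** The invariant (3) enters through the following deterministic inequality.

**Theorem 3.** *Consider cells of any size $\rho$, and let $\rho\le\ell\le2$. Let $D$ be the intersection of $B$ with an open ball of radius $\ell$ centered in $B$. Let $\mathcal Q$ consist of the cells that meet $D$ and the cells adjacent to them. For arbitrary $K_Q\in V\otimes V$, put*
$$G_{QQ'}=K_Q+K_{Q'}^T,\qquad w_Q(x)=(1+|x-z_Q|/\rho)^{g-\zeta}.$$
*Then, for any cells $Q,Q'$ and any $x\in Q\cap D$, $y\in Q'\cap D$,*
$$|G_{QQ'}(x,y)|\le C\Big(\frac\ell\rho\Big)^s\sum_{Q_1\sim Q_2\text{ in }\mathcal Q}\big(w_{Q_1}(x)+w_{Q_1}(y)\big)\,\|G_{Q_1Q_2}\|_{Q_1}.$$

Appendix 1 contains the proof.

**Upper bound.** Take $D=B$. Summing over shells around $x$ gives
$$\sum_Qw_Q(x)^2\le C\big(\log(2/r)+r^{\zeta-2g}\big).$$
For $i\in Q$ we have $|u_i(x_j)|\le Cr^{-s}\sup_Q|u_i|$. Combining (8), (10), Theorem 3 and the Cauchy–Schwarz inequality yields
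$$\Delta_{ij}^2\le Cr^{-2s}\Big(\frac1k+\frac{\log(2/r)+r^{\zeta-2g}}{nk}\Big)\|\Delta\|_E^2\le Cr^{-2s}R^2\|\Delta\|_E^2\tag{11}$$
for all $i,j$. The last step uses $n\ge\log N\ge c\log(2/r)$. In particular, $\|\cdot\|_E$ is a norm on $T$.

By (11), the functional $\Delta\mapsto\Delta_{ij}$ on $T$, or on $T^\circ$, equals $\langle Z,\Delta\rangle_E$ for some $Z$ in that space with $\|Z\|_E\le Cr^{-s}R$. The normal equations give $\hat\Delta_{ij}=\langle Z,\nu\circ\Upsilon\rangle_E$, where $\circ$ is the entrywise product. Its variance is at most $r^{2s}\|Z\|_E^2\le CR^2$.

**Lower bound.** Suppose that $\Theta^1,\dots,\Theta^m\in T^\circ$ satisfy
$$\sum_{(i,j)\in E,\ i\ne j}\nu_{ij}^{-2}\Big(\sum_lt_l\Theta^l_{ij}\Big)^2\le\lambda\sum_lt_l^2\qquad\text{for all }t\in\mathbb R^m.$$
The linear map $\Upsilon\mapsto\hat\Delta$ sends the vector $\Theta^l/\nu$, taken to be zero on the diagonal, to $\Theta^l$. These vectors have Gram matrix at most $\lambda\,\mathrm{Id}$. For any linear map $\mathcal A$, the quantity $\mathbb E\|\mathcal A\hat\Delta\|_F^2$ is the squared Hilbert–Schmidt norm of $\Upsilon\mapsto\mathcal A\hat\Delta$. Therefore
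$$\mathbb E\|\mathcal A\hat\Delta\|_F^2\ge\lambda^{-1}\sum_l\|\mathcal A\Theta^l\|_F^2.\tag{12}$$
We apply this to two families, with $\mathcal A$ the identity.

*Single rows.* Fix a nonzero homogeneous $u\in V$ of degree $s$. For $l=1,\dots,N$, set $\Theta^l_{lj}=\Theta^l_{jl}=u(x_j-x_l)$ and let all other entries vanish. These matrices lie in $T^\circ$. Since $|u(x_j-x_l)|\le C\nu_{lj}$ on $E$, we may take $\lambda=Ck$. By (7), $\|\Theta^l\|_F^2\ge cN$. Thus $\mathbb E\|\hat\Delta\|_F^2\ge cN^2/k$.

*A global direction.* Let $\psi\ne0$ be homogeneous of degree $q$ and annihilated by $I^2$. The polynomial $\psi(x-y)$ is annihilated by $I\otimes I$, so it belongs to $V\otimes\mathbb R[y]+\mathbb R[x]\otimes V$. It is symmetric and vanishes for $x=y$. Hence $\Theta_{ij}=\psi(x_i-x_j)$ defines an element of $T^\circ$.

On $E$ we have $|\Theta_{ij}|\le Cr^g\nu_{ij}$, so we may take $\lambda=CNkr^{2g}$. Applying (7) in each variable gives $\|\Theta\|_F^2\ge cN^2$. Thus $\mathbb E\|\hat\Delta\|_F^2\ge cN^2r^{-2g}/(Nk)$. The two bounds together prove the theorem. ∎

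### 5.2. Proof of Theorem 2

At finite noise, the global direction must be realized by matrices that satisfy the rank constraint exactly.

**Theorem 4.** *Let $\zeta\le2$, and let $\kappa\neq0$ be homogeneous of even degree $s\ge2$. Let $m_2$ be the largest degree of a minimal generator of $I$. Then*
$$g=2\lfloor m_2/2\rfloor\ge2.$$
*Moreover, there is a real, even, entire function $\tilde\kappa=\kappa+\psi+O(|h|^{q+1})$ whose translates span a space of dimension at most $\eta$. Here $\psi\ne0$ is homogeneous of degree $q$.*

This is proved in Appendix 2. It implies that $g=0$ or $g\ge\zeta$ under the hypothesis of Theorem 2. Appendix 3 proves part (b) under that condition.

For part (a), assume (7) and fix a set $E$ with at most $Ck$ measurements per row. We use two families of alternatives, neither of which depends on $E$.

**The first term of $R$.** Let $\omega_i\in\{0,1\}$ for $i\in B_+$, and let $\omega_i=0$ otherwise. Put
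$$M^\omega_{ij}=(1+t\omega_i)(1+t\omega_j)M_{ij},\qquad t=c\min(\varepsilon,\varsigma/\sqrt k).$$
These matrices belong to $\mathcal N_\varepsilon$. Applying (7) on the block $B_+\times B_-$ gives
$$\|M^\omega-M^{\omega'}\|_F^2\ge ct^2N\,\#\{i:\omega_i\ne\omega_i'\}.$$

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two data distributions is at most $Ckt^2/\varsigma^2$. By Pinsker's inequality, their total variation distance is at most $0.1$ when the constant in $t$ is small.

Draw $\omega$ uniformly, and let $M^{\hat\omega}$ be the member of the family closest to $\hat M$. Each free coordinate of $\hat\omega$ is wrong with probability at least $0.45$. So at least a fifth of them are wrong with probability at least $0.3$. On that event,
$$\|\hat M-M^\omega\|_F\ge\tfrac12\|M^{\hat\omega}-M^\omega\|_F\ge ctN.$$
Averaging over $E$ and selecting one $\omega$ proves (a) with $k^{-1/2}$ in place of $R$. This suffices when $g=0$.

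**The second term of $R$.** Let $\zeta\le2$, and put
$$M^t_{ij}=t^{-s}\tilde\kappa\big(t(x_i-x_j)\big),\qquad t^g=c\min\Big(\varepsilon,\frac{\varsigma r^{-g}}{\sqrt{Nk}}\Big).$$
By Theorem 4, $M^t$ is symmetric of rank at most $\eta$, and
$$M^t_{ij}-M_{ij}=t^g\psi(x_i-x_j)+O(t^{g+1}d_{ij}^{\,q+1}).$$
Hence $M^t\in\mathcal N_\varepsilon$, and $\|M^t-M\|_F\ge ct^gN$ by (7).

The divergence between the data distributions for $M$ and $M^t$ is at most $CNk\,t^{2g}r^{2g}/\varsigma^2$, which is a small constant. Every test between them therefore errs with average probability at least $0.45$. Averaging over $E$ as before completes the proof of (a). ∎

## 6. Related Methods

### 6.1. Completion under Non-Uniform Sampling

Foucart et al. [7] bound a weighted error for deterministic sampling patterns. Xi et al. [8] give entrywise bounds for non-uniform sampling. Their lower bound reveals one factor and reduces to regression, which is the mechanism behind the first term of $R$.

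Bishop and Yu [9] complete a matrix by chaining overlapping principal blocks. Descary and Panaretos [10] recover a covariance from a band around its diagonal by low-rank completion. To our knowledge, the sharp dependence on a shrinking range, and its expression through (3), have not appeared in this literature.

### 6.2. Rigidity and Apolarity

Sampling a tangent space, as in (10), goes back to Candès and Recht [13]. Singer and Cucuringu [14] developed the analogy between completion and rigidity. Apolarity is classical, and $I/I^2$ is a standard object in the deformation theory of forms [11].

Theorem 3 is an inequality of Korn type. For squared distances it is related to the conformal Korn inequality, which holds for $\zeta\ge3$ and fails for $\zeta=2$ [15]. Its proof uses Sobolev's integral representation. The algebraic elimination of derivatives is similar in spirit to the construction of Arnold and Hu [16].

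### 6.3. Multiscale Synchronization

Abbe et al. [17] use a hierarchy of blocks for group synchronization on grids. Appendix 3 also proceeds scale by scale. Each step chains blocks in the manner of [9], then applies a linear correction supplied by Theorem 3.

## 7. Analysis of Particular Kernels

### 7.1. Values of the Invariant

| Entries of $M$ | Dimension | $s$ | $g$ |
|---|---|---|---|
| $d_{ij}^{2m}$ | $\zeta=1$ | $2m$ | $2m$ |
| $d_{ij}^{2m}$ | $\zeta=2$ | $2m$ | $2\lceil m/2\rceil$ |
| $d_{ij}^{2m}$ | $\zeta\ge3$ | $2m$ | $0$ |
| $(1+x_i\cdot x_j)^m$ | any | $m$ | $m$ |

The first two rows follow from Theorem 4. On the line, $I=(\partial^{2m+1})$. In the plane, $|h|^{2m}=z^m\bar z^m$ with $z=h_1+\mathrm ih_2$, so the complexification of $I$ is $(\partial_z^{m+1},\partial_{\bar z}^{m+1})$. In the last row, $V$ consists of all polynomials of degree at most $m$, so $I^2$ is generated by $\mathcal D_{2m+2}$.

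For the third row, Hobson's formula states that $P(\partial)F(|h|^2)=2^lP(h)F^{(l)}(|h|^2)$ for a harmonic form $P$ of degree $l$. Thus $I$ contains all harmonic forms of degree $m+1$. Their products span a rotation-invariant subspace of $\mathcal D_{2m+2}$.

The space $\mathcal D_{2m+2}$ is the sum of inequivalent irreducible harmonic components of degrees $0,2,\dots,2m+2$. By Dougall's formula [18, §6.8], the square of a Gegenbauer polynomial of degree $m+1$ and parameter $(\zeta-2)/2>0$ has a positive coefficient in each of these degrees. The square of a zonal harmonic therefore has a nonzero part in every component. Hence $\mathcal D_{2m+2}\subset I^2$ and $q=2m$.

Theorem 1 also applies to the degree-$2m$ Taylor polynomial of the diffuse-field coherence used in [1], a sinc function of the distance. That polynomial has the same space $V$ as $|h|^{2m}$.

### 7.2. Number of Neighbors

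Take a kernel covered by Theorem 2, with $p=1$, fixed $\varsigma$, and $k=N^b$ for $0<b\le1$. Substitution in (4) gives the critical exponent
$$b_*=\max\Big(0,\frac{2g-\zeta}{2g+\zeta}\Big).$$
For $b>b_*$, consistent completion is possible on $\mathcal N_\varepsilon$ for some fixed $\varepsilon>0$. For $b\le b_*$, it is impossible for every fixed $\varepsilon>0$.

For $d^2,d^4,d^6,\dots$ the critical exponents are $\frac35,\frac79,\frac{11}{13},\dots$ on the line and $\frac13,\frac13,\frac35,\frac35,\frac57,\dots$ in the plane. In space they are all zero.

### 7.3. Microphone Calibration

**Corollary 5.** *For squared distances, suppose $k\ge C_0\log N$, and let $\hat X$ come from either version of (6). With probability at least $1-2N^{-3}$,*
$$\Big(\mathbb E\lim_{\varsigma\to0}\frac{\operatorname{dist}(X,\hat X)^2}{\varsigma^2}\Big)^{1/2}\asymp
\begin{cases}
(pNr)^{-1/2}+(\sqrt p\,Nr^{5/2})^{-1},&\zeta=1,\\
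(pNr^2)^{-1/2}+(\sqrt p\,Nr^3)^{-1},&\zeta=2,\\
(pNr^\zeta)^{-1/2},&\zeta\ge3.
\end{cases}$$

*Proof.* Put $X_c=JX$. By (7), its singular values are of order $\sqrt N$. Classical scaling keeps the leading $\zeta$ eigenvalues of $-\frac12J\hat MJ$. The derivative of its Gram matrix at $\varsigma=0$ is therefore $-\frac12J\hat\Delta J$, with the block orthogonal to the columns of $X_c$ on both sides removed. It follows that
$$cN^{-3/2}\|J\hat\Delta X_c\|_F\le\lim_{\varsigma\to0}\frac{\operatorname{dist}(X,\hat X)}\varsigma\le\frac{\|\hat\Delta\|_F}{2N}.$$
Theorem 1 gives the upper bound. For the lower bound, use (12) with $\mathcal A\Delta=J\Delta X_c$.

For the single-row family, take $u=|h|^2$. Then $\Theta^l=e_l(Me_l)^T+(Me_l)e_l^T$, where $e_l$ is a standard basis vector. Since $JMX_c=-2X_cX_c^TX_c$,
$$\sum_l\|J\Theta^lX_c\|_F^2\ge c\|MX_c\|_F^2-CN^2\ge cN^3.$$

For the global direction, take $\psi=h^4$ if $\zeta=1$, and $\psi=h_1^4-h_2^4$ if $\zeta=2$. In the second case $I=(\partial_1\partial_2,\partial_1^2-\partial_2^2)$, so $I^2\psi=0$.

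Let $\xi$ be the first column of $X_c$. The quantity $\xi^T\Theta\xi/N^2$ is a fixed polynomial in empirical moments. Its population value is $-8\,\mathbb E[U^4]\,\mathbb E[U^2]\ne0$, where $U$ is one coordinate of a uniform point in $B$. Hoeffding's inequality gives $|\xi^T\Theta\xi|\ge cN^2$, except with probability $Ce^{-cN}$. Thus $\|J\Theta X_c\|_F^2\ge cN^3$, and (12) yields both terms of $R$. ∎

For $a=1$, the coefficient of $\varsigma$ in (1) has order $r^2/\sqrt{pN}$. This is the correct small-noise coefficient when $r\asymp1$. At shorter range, the correct planar coefficient is larger by a factor of order $r^{-3}+r^{-5}/\sqrt N$.

## 8. Conclusions

For invariant polynomial column spaces, the square of the apolar ideal determines how rank-based completion from short-range entries amplifies small noise. Fixing the diagonal, as the Cadzow step does, leaves the order unchanged. For the kernels of Theorem 2, the same invariant gives the local minimax exponent at finite noise, without erasures or at constant noise level.

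Theorem 1 concerns the stationary point near the true matrix, and does not assert that a particular iteration finds it. The lower bounds do not apply to methods that also impose Euclidean structure, such as the projection onto Euclidean distance matrices in [1]. It remains open to remove the factor $r^{-\delta}$ in general, and to find the finite-noise rate when $\zeta\ge3$ and $g>0$.

## Appendix 1. Proof of Theorem 3

Since $V$ is invariant under dilations, we may rescale so that $\ell=1$. Then $D$ is open and convex, has diameter at most two, and contains a ball of radius $c$.

**Step 1: a smooth kernel.** Put $A_Q=(K_Q-K_Q^T)/2$. Then
$$G_{QQ'}=A_Q-A_{Q'}+\tfrac12(G_{QQ}+G_{Q'Q'}).\tag{13}$$
For $z\in Q\cap D$, define
$$e(z)=\sum_{Q'\sim Q}\big(\|G_{QQ'}\|_Q+\|G_{Q'Q'}\|_{Q'}\big).$$
By (13), $\|A_Q-A_{Q'}\|_Q\le Ce(z)$ whenever $Q'\sim Q$.

Take a smooth partition of unity $(\chi_Q)$ on the rescaled ball, with derivatives of order $l$ bounded by $C_l\rho^{-l}$. Require $\chi_Q$ to vanish near every cell not adjacent to $Q$. This is possible because non-adjacent cells are at least $c\rho$ apart. Set
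$$F(x,y)=\sum_Q\chi_Q(x)A_Q(x,y),$$
$$H(x,y)=F(x,y)+F(y,x)=\sum_Q\big(\chi_Q(x)-\chi_Q(y)\big)A_Q(x,y).$$

For $x\in Q\cap D$ and $y\in D$, extrapolation in the second variable alone bounds both $|F(x,y)-A_Q(x,y)|$ and $|G_{QQ}(x,y)|$ by $C\rho^{-s}e(x)$. If also $y\in Q'$, then (13) gives
$$|G_{QQ'}(x,y)-H(x,y)|\le C\rho^{-s}\big(e(x)+e(y)\big).\tag{14}$$
The right side is within the bound of the theorem, so it remains to estimate $H$.

The kernel $H$ is symmetric. Since $F(x,\cdot)\in V$,
$$P(\partial_x)P'(\partial_y)H=0\qquad(P,P'\in I).\tag{15}$$
Subtracting the same kernel from every $A_Q$ leaves $H$ unchanged. Subtract the one that belongs to the cell of $z$. This shows that every derivative $\partial^lH$ of fixed order $l$ satisfies
$$|\partial^lH(z,z)|\le C\rho^{-l}e(z).\tag{16}$$

**Step 2: elimination of transverse derivatives.** Put $\partial_h=\partial_x-\partial_y$ and $\partial_z=\partial_x+\partial_y$, and define $H_\gamma(z)=(\partial_h^\gamma H)(z,z)$. We claim that every derivative of $H$ of order $l$, restricted to the diagonal, is a fixed linear combination of
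$$\partial^\mu H_\gamma,\qquad|\mu|+|\gamma|=l,\quad|\gamma|\le q.\tag{17}$$

Without the restriction $|\gamma|\le q$, this is a change of variables. If $|\gamma|$ is odd, then $H_\gamma=0$ by symmetry. If $|\gamma|>q$ is even, then (3) gives $\partial^\gamma=\sum PP'$ with homogeneous $P,P'\in I$. By (15) and homogeneity,
$$\sum P(\partial_h+\partial_z)\,P'(\partial_h-\partial_z)H=0.$$
This expresses $\partial_h^\gamma H$ through derivatives of the same total order with fewer factors $\partial_h$. Induction proves the claim.

**Step 3: a formula involving only the diagonal.** Choose a degree-preserving projection of the polynomials of degree at most $s$ onto $V$. Apply it to the Taylor polynomial at $z$, in the variable $x-z$. The resulting operator has the form
$$(\Pi_zu)(x)=\sum_{|\alpha|\le s}(x-z)^\alpha\,(P_\alpha u)(z),\qquad P_\alpha\in\mathcal D_{|\alpha|},\quad P_0=1.$$
It fixes $V$, because $V$ is translation invariant.

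Fix $x,y\in D$ and define
$$\Gamma(z,z')=\big[(\Pi_z\otimes\Pi_{z'})H\big](x,y).$$
Then $\Gamma(x,y)=H(x,y)$. The contribution of $F$ to $\Gamma$ does not depend on $z'$, and that of $F^T$ does not depend on $z$. Hence $\Gamma(z,z')=\Gamma_1(z)+\Gamma_2(z')$, and
$$H(x,y)=\Gamma(y,y)+\Gamma_1(x)-\Gamma_1(y).\tag{18}$$

The term $\Gamma(y,y)$ involves only derivatives of order at most $s$ at $(y,y)$. By (16), its absolute value is at most $C\rho^{-s}e(y)$.

We can compute $\nabla\Gamma_1(z)$ by differentiating $\Gamma(z,z')$ in $z$ and then setting $z'=z$. Each component is therefore a fixed linear combination of terms
$$(x-z)^\alpha(y-z)^\beta\,\partial^lH(z,z),\qquad|\alpha|,|\beta|\le s,\quad l=|\alpha|+|\beta|+1.\tag{19}$$

**Step 4: averaging over paths.** Let $\varphi$ be a standard smooth bump of integral one, compactly supported in a ball of radius $c$ inside $D$. Averaging the fundamental theorem of calculus over segments ending at $x$ gives
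$$\Gamma_1(x)-\int\varphi\,\Gamma_1=\int \mathbf b(x,z)\cdot\nabla\Gamma_1(z)\,dz,$$
where
$$\mathbf b(x,z)=(x-z)\int_1^\infty\varphi\big(x+t(z-x)\big)t^{\zeta-1}dt.$$
The function $\mathbf b(x,\cdot)$ is supported in the convex hull of $x$ and $\operatorname{supp}\varphi$, a compact subset of $D$. Differentiation under the integral gives $|\partial_z^\mu\mathbf b|\le C|x-z|^{1-\zeta-|\mu|}$.

Insert a term (19). The factor multiplying $\partial^lH(z,z)$ is a component of $\phi(z)=\mathbf b(x,z)(x-z)^\alpha(y-z)^\beta$. Since $|\alpha|+1\ge l-s$,
$$|\partial^\mu\phi(z)|\le C|x-z|^{|\alpha|+1-\zeta-|\mu|}\le C|x-z|^{l-s-\zeta-|\mu|}.$$
Split the integral by a smooth cutoff into a part with $|x-z|\le2\rho$ and a part with $|x-z|\ge\rho$.

By (16), the first part is at most
$$C\rho^{|\alpha|+1-l}\sup_{z\in D,\,|z-x|\le2\rho}e(z)\le C\rho^{-s}\sup_{z\in D,\,|z-x|\le2\rho}e(z).$$

In the second part, substitute (17) and integrate by parts $|\mu|=l-|\gamma|$ times. There are no boundary terms, and derivatives of the cutoff preserve the bound on $\partial^\mu\phi$. By (16), each resulting integral is at most
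$$C\int_{z\in D,\,|x-z|\ge\rho}|x-z|^{|\gamma|-s-\zeta}\rho^{-|\gamma|}e(z)\,dz
\le C\rho^{-s-\zeta}\int_D\Big(1+\frac{|x-z|}\rho\Big)^{g-\zeta}e(z)\,dz,$$
because $|\gamma|\le q$.

Each cell has volume at most $C\rho^\zeta$, and adjacent cells have comparable weights. Both parts are therefore within the bound of the theorem. The same argument, with $\alpha$ and $\beta$ exchanged, bounds $\Gamma_1(y)-\int\varphi\,\Gamma_1$. Equations (14) and (18) complete the proof. ∎

## Appendix 2. Proof of Theorem 4

Let $\zeta=2$. Sylvester's theorem [11, §1.3] states that the apolar ideal of a binary form of degree $s$ is generated by two coprime forms $P_1,P_2$. Their degrees $m_1\le m_2$ satisfy $m_1+m_2=s+2$.

For an ideal generated by a regular sequence, $I/I^2$ is a free $\mathcal D/I$-module on the generators [19, Theorem 16.2]. The top degree of $\mathcal D/I$ is $s$, so that of $\mathcal D/I^2$ is $s+m_2$. The latter algebra is generated in degree one, so it is nonzero in every lower degree too. Hence $g=2\lfloor m_2/2\rfloor$. This is at least two because $m_2\ge2$.

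Choose a homogeneous operator $P_0$ of degree $m_2-g\in\{0,1\}$ with $P_0\kappa\ne0$. Multiplication by $P_2$ is injective on $\mathcal D/(P_1)$. By duality, $P_2$ maps the homogeneous polynomials of degree $l+m_2$ in $\ker P_1$ onto those of degree $l$, for every $l\ge0$.

Starting from $\kappa_0=\kappa$, we can therefore choose homogeneous polynomials $\kappa_j$ of degree $s+jg$ such that
$$P_1\kappa_{j+1}=0,\qquad P_2\kappa_{j+1}=P_0\kappa_j.$$
In particular, $\psi=\kappa_1\ne0$.

The formal series $\tilde\kappa=\sum_j\kappa_j$ is even and is annihilated by the ideal $\tilde I=(P_1,P_2-P_0)$. The leading forms of these two generators generate $I$, so
$$\dim\mathcal D/\tilde I\le\dim\mathcal D/I=\eta.$$
Thus $\tilde\kappa$ and its derivatives span a space $\tilde V$ of dimension at most $\eta$.

The partial derivatives act on $\tilde V$ as commuting matrices. The series $\tilde\kappa(h)$ is obtained by applying the matrix $\exp(h\cdot\partial)$ to $\tilde\kappa$ and evaluating at zero. It therefore converges everywhere, and all its translates lie in $\tilde V$.

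For $\zeta=1$, the same proof applies with $P_1$ omitted, $P_2=\partial^{s+1}$ and $m_2=s+1$. ∎

## Appendix 3. Proof of Theorem 2(b)

We use only that $g=0$ or $g\ge\zeta$. Let $\Lambda$ be a large integer, to be chosen in terms of $\delta$. In this appendix, constants $C$ do not depend on $\Lambda$, while constants $C_\Lambda$ may.

We can assume that $r^{-\delta}\bar\varsigma R$ is below any prescribed constant depending on $\Lambda$. Otherwise the estimator $\hat M=M$ already satisfies the claim.

**Step 1: block fits at all scales.** Level $j$ consists of the cells of size $\ell_j=\Lambda^{j-L}$, for $0\le j\le L$. Choose $L$ minimal such that adjacent cells of level zero have a union of diameter less than $r$. Then $cr/\Lambda\le\ell_0\le Cr$. For $C_0$ large in terms of $\Lambda$, (7) holds at all levels with the required probability.

For cells $Q,Q'$ of one level, let $G_{QQ'}(M')\in V\otimes V$ be the least squares fit to the block $Q\times Q'$ of $M'$. Identify a kernel $f(x)^TGf(y)$ with its matrix $G$. If $W_Q^T$ denotes the regression map on $Q$, then
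$$G_{QQ'}(M')=W_Q^TM'W_{Q'},\qquad G_{QQ'}(M)=S.$$

At level $j$ use the norm $|G|_Q=\ell_j^{-s}\|G\|_Q$. Let $y^j$ be the family of fits $G_{QQ'}(M')$ for adjacent cells of level $j$, and let $|\cdot|_\infty$ be the maximum norm of such a family. Let $y^\circ$ be the constant family $S$. The definition of $\mathcal N_\varepsilon$ and (7) give $|y^j-y^\circ|_\infty\le C\varepsilon$.

**Step 2: passing to the next level.** Fix adjacent cells $P,P'$ of level $j+1$. Choose $D\supset P\cup P'$ as in Theorem 3, with $\ell\asymp\ell_{j+1}$, and let $\mathcal Q$ be the associated cells of level $j$.

For a family $G=(G_{QQ'})$ indexed by all pairs in $\mathcal Q$, let $\operatorname{loc}G$ be its restriction to adjacent pairs. Let $\operatorname{fit}G$ be the least squares fit, on $P\times P'$, of the piecewise kernel defined by $G$. The regression spaces are nested, so $\operatorname{fit}G(M')=G_{PP'}(M')$.

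By (7), $\|\operatorname{fit}G\|_P$ is at most $C$ times the mean absolute value of the fitted entries. The mean of $w_{Q_1}(x_i)$ over $P$ or $P'$ is at most $C\Lambda^{g-\zeta}\log\Lambda$. For families of the form $G_{QQ'}=K_Q+K_{Q'}^T$, Theorem 3 therefore gives
$$|\operatorname{fit}G|_P\le C\Lambda^{g-\zeta}\log\Lambda\sum_{Q\sim Q'\text{ in }\mathcal Q}|G_{QQ'}|_Q.$$
Apply the Hahn–Banach theorem to each of the $\eta^2$ coordinates, in a basis rescaled to $P$. We obtain a linear map $\mathcal L$ with $\mathcal L(\operatorname{loc}G)=\operatorname{fit}G$ on these families, and
$$|\mathcal Lz|_P\le C\Lambda^{g-\zeta}\log\Lambda\sum_{Q\sim Q'\text{ in }\mathcal Q}|z_{QQ'}|_Q\qquad\text{for every }z.\tag{20}$$

Next choose a spanning tree of the adjacency graph on $\mathcal Q$, with root $O$. For a family $y$ near $y^\circ$ with $y_{Q'Q}=y_{QQ'}^T$, define along the tree
$$F_O=\mathrm{Id},\qquad F_{Q'}=F_Q\,y_{QQ}^{-1}y_{QQ'},$$
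and put $\Phi(y)_{QQ'}=F_Q^Ty_{OO}F_{Q'}$ for all pairs.

Since $M'$ has rank at most $\eta$, its fits factor as $G_{QQ'}(M')=U_Q^TS'U_{Q'}$ with $\eta\times\eta$ matrices. The diagonal fits are invertible for small $\varepsilon$. At $y=y^j$ we thus have $F_Q=U_O^{-1}U_Q$ and $\Phi(y^j)=G(M')$.

At $y^\circ$, the derivative of $\Phi$ has the form $K_Q+K_{Q'}^T$, with $K_Q=\dot F_Q^TS+\dot y_{OO}/2$. Consequently the map
$$\mathcal F(y)=\operatorname{fit}\Phi(y)+\mathcal L\big(y-\operatorname{loc}\Phi(y)\big)$$
satisfies $\mathcal F(y^j)=y^{j+1}_{PP'}$, and its derivative at $y^\circ$ is $\mathcal L$.

The map $\Phi$ is independent of the basis of $V$ and homogeneous of degree one. We may therefore rescale the cells to unit size, which leaves $\kappa$ unchanged after division by $\ell_j^s$. This shows that the second derivatives of $\mathcal F$ are bounded by $C_\Lambda$ on $|y-y^\circ|_\infty\le1/C_\Lambda$, uniformly over levels and cells.

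Choose $\varepsilon$ small in terms of $\Lambda$. Then the derivative $\mathcal L'$ of $\mathcal F$ at $y^j$ satisfies (20) with twice the constant. For $|z|_\infty$ small in terms of $\Lambda$,
$$|\mathcal F(y^j+z)-y^{j+1}_{PP'}-\mathcal L'z|_P\le C_\Lambda|z|_\infty^2.\tag{21}$$
We use one ordering of each pair $P,P'$ and transpose for the other. When $P=P'$, we symmetrize the output.

**Step 3: propagation of the noise.** Let $\tilde Y$ equal $Y/p$ on measured pairs and zero elsewhere. Its fits on adjacent cells of level zero form an unbiased estimate $\hat y^0$ of $y^0$. Define $\hat y^{j+1}$ by applying the maps $\mathcal F$ to $\hat y^j$. If an input leaves the neighborhood of $y^\circ$ specified above, return $M$.

For pairs within range, the variables $r^{-s}(\tilde Y_{il}-M'_{il})$ are independent and centered. Their $m$th absolute moments are at most $m!\,(C\bar\varsigma)^mp^{1-m}$. Each normalized fit combines $O(n^2)$ of them, with weights at most $C_\Lambda n^{-2}$. By Bernstein's inequality, each member of $\xi^0=\hat y^0-y^0$ has sub-exponential norm at most $C_\Lambda\bar\varsigma/\sqrt{nk}$.

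Define the linear errors by $\xi^{j+1}=\mathcal L'\xi^j$. They are centered, since $\mathcal L'$ is deterministic. By induction, $\xi^j_{QQ'}$ depends only on measurements within distance $C\ell_j$ of $Q$. The $O(\Lambda^\zeta)$ inputs of $\mathcal L'$ therefore split into $O(1)$ classes, each consisting of independent variables.

The sub-exponential norm of a sum of independent centered variables is at most $C$ times the root of the sum of their squared norms. By (20), the norm of the linear errors grows at each level by a factor at most
$$\theta=\tau\Lambda^{g_*},\qquad\tau=C\log\Lambda\ge2,\qquad g_*=\max(0,g-\zeta/2).$$
There are at most $C_\Lambda r^{-\zeta}$ adjacent pairs over all levels. With probability at least $0.95$, we thus have
$$|\xi^j|_\infty\le t_j:=C_\Lambda\theta^j\,\frac{\bar\varsigma\log(2/r)}{\sqrt{nk}}\qquad(0\le j\le L).$$

Choose $\Lambda$ so that $\tau\le\Lambda^{\delta/2}$. Since $r^{-g_*}/\sqrt{nk}\le R$,
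$$\tau^L\le C_\Lambda r^{-\delta/2},\qquad t_L\le C_\Lambda r^{-\delta}\bar\varsigma R.\tag{22}$$

It remains to bound the nonlinear errors $b_j=|\hat y^j-y^j-\xi^j|_\infty$. The condition that $g=0$ or $g\ge\zeta$ gives $g\le2g_*$, and hence $\tau\Lambda^g\le\theta^2/2$. By (20) and (21),
$$b_0=0,\qquad b_{j+1}\le\tfrac12\theta^2b_j+C_\Lambda(t_j+b_j)^2.$$
Since $t_L$ is small, induction gives $b_j\le8C_\Lambda t_j^2\le t_j$. The same induction keeps all inputs in the domain of (21). Thus
$$|\hat y^j-y^j|_\infty\le2t_j\qquad(0\le j\le L).\tag{23}$$

**Step 4: individual rows.** Let $Q$ be the cell of level $j$ containing $x_i$, and let $P$ be its parent. Let $\beta_i^j=W_Q^TM'e_i$ be the fit to row $i$ on $Q$. Regard it as an element of $V$, with norm $\ell_j^{-s}\sup_Q|\cdot|$. This norm is at most $C$.

By the factorization in Step 2, the fit to the same row on another cell $Q'\subset P$ is $\Phi(y^j)_{Q'Q}(y^j_{QQ})^{-1}\beta_i^j$. Fitting these pieces on $P$ gives
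$$\beta_i^{j+1}=\mathcal B_Q(y^j)\beta_i^j,$$
where $\mathcal B_Q$ has derivative at most $C_\Lambda$ near $y^\circ$.

The map $\mathcal B_Q(y^\circ)$ is the identity on $V$. Its norm from level $j$ to level $j+1$ is at most $C$, because polynomials in $V$ have degree at most $s$. For large $\Lambda$, and then small $\varepsilon$ and $t_L$, we obtain $\|\mathcal B_Q(\hat y^j)\|\le\tau/2$.

Set $\hat\beta_i^0=W_Q^T\tilde Ye_i$, with $Q$ of level zero, and $\hat\beta_i^{j+1}=\mathcal B_Q(\hat y^j)\hat\beta_i^j$. Let $a_j$ be the root mean square over $i$ of the errors at level $j$. A variance computation and Markov's inequality give $a_0\le C_\Lambda\bar\varsigma/\sqrt k$ with probability at least $0.95$. By (23),
$$a_{j+1}\le\tfrac12\tau a_j+C_\Lambda t_j.$$
With (22), this yields $a_L\le\tau^La_0+C_\Lambda t_L\le C_\Lambda r^{-\delta}\bar\varsigma R$.

The only cell of level $L$ is $B$, and the rank condition gives
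$$M'_{il}=(\beta_i^L)^T(y^L_{BB})^{-1}\beta_l^L.$$
Define $\hat M$ by the same formula with the estimated quantities. With probability at least $9/10$,
$$\tfrac1N\|\hat M-M'\|_F\le C(a_L+t_L)\le C_\Lambda r^{-\delta}\bar\varsigma R.\qquad∎$$
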